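# A short proof of the convergence of a general variational Bayesian algorithm for a normal mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Titterington (2006) showed that the variational Bayesian iteration for a normal mixture converges locally in large samples for every step size in $(0,2)$, and that its limit is within $O(1/n)$ of the maximum likelihood estimator. We give a short, self-contained proof of both statements. The variational approximation is treated as a non-random perturbation of the coefficients of finitely many quadratic polynomials, and contraction follows by differentiating one moment-matching identity.

**Keywords:** Mixture model, Variational Bayes, Local convergence, Conditional expectation

## 1 Introduction

When the component labels of a mixture are unobserved, the posterior density of the parameters is a sum over all possible labellings, and in practice it has to be approximated. The variational Bayesian method (Attias (1999)) replaces the joint posterior of labels and parameters by the nearest distribution, in Kullback-Leibler divergence, under which the two are independent. For a sample of size $n$, the resulting estimate of the parameter $\Theta$ is computed by iterating a map $T_n$. With a step size $\varepsilon$, the iteration is

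$$\Theta^{(k)}=(1-\varepsilon)\Theta^{(k-1)}+\varepsilon T_n(\Theta^{(k-1)})\triangleq T_n^\varepsilon(\Theta^{(k-1)}). \tag{1}$$

Peters and Walker (1978) proved local convergence, for $0<\varepsilon<2$, of the maximum likelihood counterpart of (1) for normal mixtures. Wang and Titterington (2004) studied the variational algorithm with $\varepsilon=1$ in exponential families, using Laplace expansions and a conditional variance inequality. The theorem considered here is due to Wang and Titterington (2006). Their proof calculates nine blocks of derivatives of $T_n$, finds their limits with the help of Laplace approximations, and bounds the limiting operator using normal moments up to order four.

The closest subsequent work is that of Wang, Bennett, Lhoste and Filippi (2026), who extend this approach to data with categorical coordinates. They remove its requirement that the label probabilities and their derivatives converge uniformly in the observation, and they obtain contraction on a fixed ball. As described in their Section 4, this uses uniform expansions of the label probabilities, a strong law for triangular arrays and a uniform strong law.

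In this paper we also obtain contraction on a fixed ball, but without expanding the label probabilities or calculating any block of the derivative. The underlying ideas have the following sources.

Ghahramani and Beal (2001) observed that the variational E-step is an ordinary E-step with altered natural parameters. Our identity (11) is a form of the missing-information formula for the EM algorithm (Dempster et al. (1977); Louis (1982)). Its consequences for step sizes and rates are discussed by Salakhutdinov and Roweis (2003) and Q. Wang (2026). Xu (1997) showed that using the previous mean in the covariance update does not affect the local rate of EM. The passage from a population map to a sample map is familiar from Balakrishnan et al. (2017), and our comparison of tails adapts the identifiability arguments of Teicher (1963) and Yakowitz and Spragins (1968). None of these results is assumed below. The contribution is their combination into a short and complete proof.

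## 2 The mixture model and the variational iteration

Let $p_s(y|\Theta)$, $s=1,\dots,m$, be the normal density on $\mathbb R^d$ with mean $\mu_s$ and precision matrix $\Gamma_s$, let $\pi_s$ be its weight, and write $\Theta=(\pi_s,\mu_s,\Gamma_s)_{s=1}^m$. In the vector space of such arrays with symmetric $\Gamma_s$, let $\mathcal O$ be the open set where every $\pi_s$ is positive and every $\Gamma_s$ is positive definite. The weights of a starting value need not sum to 1.

The observations $y_1,y_2,\dots$ are independent, with probability density

$$p^*(y)=\sum_{s=1}^m\pi_s^*p_s(y|\Theta^*).$$

The mixture has exactly $m$ components: $\Theta^*\in\mathcal O$, and the pairs $(\mu_s^*,\Gamma_s^*)$ are distinct. This is implicit in Wang and Titterington (2006), who divide by $\pi_s^*$ and take the information operator to be positive definite. It cannot be dropped. Without it, other parameter values arbitrarily near $\Theta^*$ give the same distribution of the data, and an iteration started at one of them cannot converge both to that value and to $\Theta^*$.

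The priors are the conjugate Dirichlet and normal-Wishart distributions, with fixed hyperparameters $\lambda^0,\rho^0,\beta^0,\nu^0,\Phi^0$. To a current estimate $\Theta$ the algorithm attaches the distribution $q$ in the same family with hyperparameters

$$\begin{gathered}
\lambda_s=n\pi_s+\lambda^0,\qquad \beta_s=n\pi_s+\beta^0,\qquad \nu_s=n\pi_s+\nu^0,\qquad
\rho_s=\frac{n\pi_s\mu_s+\beta^0\rho^0}{\beta_s},\\
\Phi_s=n\pi_s\Gamma_s^{-1}+\frac{n\pi_s\beta^0}{\beta_s}(\mu_s-\rho^0)(\mu_s-\rho^0)'+\Phi^0 .
\end{gathered}\tag{2}$$

To describe the label probabilities, let $V$ be the finite-dimensional space of $m$-tuples $f=(f_1,\dots,f_m)$ of polynomials in $y$ of degree at most two, and put

$$r_s(y;f)=e^{f_s(y)}\Big/\sum_{t=1}^m e^{f_t(y)}. \tag{3}$$

The ordinary label probabilities at $\Theta$ are $r_s(y;\eta(\Theta))$, where

$$\eta_s(\Theta)(y)=\log\{\pi_sp_s(y|\Theta)\}. \tag{4}$$

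The variational ones are $r_s(y;\eta^n(\Theta))$, where, with $\psi$ denoting the digamma function,

$$\begin{aligned}
\eta_s^n(\Theta)(y)={}&\psi(\lambda_s)-\log n+\frac12\sum_{j=1}^d\psi\Big(\frac{\nu_s+1-j}2\Big)-\frac12\log|\Phi_s/2|-\frac d2\log(2\pi)\\
&-\frac d{2\beta_s}-\frac{\nu_s}2(y-\rho_s)'\Phi_s^{-1}(y-\rho_s).
\end{aligned}\tag{5}$$

This is the usual expectation of (4) under $q$, with $\log n$ written in place of $\psi(\sum_t\lambda_t)$. That term is common to all components and cancels in (3).

Given $r_{is}=r_s(y_i;f)$, the new weights, means and precisions are

$$\Pi_s=\frac1n\sum_{i=1}^nr_{is},\qquad
M_s=\frac{\sum_i r_{is}y_i}{\sum_i r_{is}},\qquad
S_s=\Big\{\frac{\sum_i r_{is}(y_i-\mu_s)(y_i-\mu_s)'}{\sum_i r_{is}}\Big\}^{-1}. \tag{6}$$

Denote this array by $U_n(\Theta,f)$, and let $U(\Theta,f)$ be the same array with sample averages replaced by expectations under $p^*$. Define

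$$T_n(\Theta)=U_n(\Theta,\eta^n(\Theta)),\qquad
\tilde T_n(\Theta)=U_n(\Theta,\eta(\Theta)),\qquad
T(\Theta)=U(\Theta,\eta(\Theta)).$$

With this $T_n$, iteration (1) is procedure (18) of Wang and Titterington (2006). The equations $\tilde T_n(\Theta)=\Theta$ are the likelihood equations. We define $\tilde T_n^\varepsilon$ and $T^\varepsilon$ as in (1).

## 3 Convergence of the iteration with a general step size

We use the norm defined in Appendix A.

**Theorem 1** *Let $0<\varepsilon<2$. There are a closed ball $\mathcal B\subset\mathcal O$ centred at $\Theta^*$ and a number $\kappa<1$, both non-random, for which the following statements hold with probability 1.*

*(i) For all sufficiently large $n$, $T_n^\varepsilon$ maps $\mathcal B$ into itself with Lipschitz constant at most $\kappa$. Hence $T_n$ has a unique fixed point $\hat\Theta^n$ in $\mathcal B$, and iteration (1), started anywhere in $\mathcal B$, satisfies*

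$$\|\Theta^{(k)}-\hat\Theta^n\|\le\kappa^k\|\Theta^{(0)}-\hat\Theta^n\|.$$

*(ii) $\hat\Theta^n\to\Theta^*$ as $n\to\infty$.*

*The same statements hold for $\tilde T_n$, whose fixed point we denote by $\tilde\Theta^n$.*

Thus, almost surely, $\Theta^{(k)}\to\Theta^*$ as $k$ and $n$ tend to infinity in any manner, uniformly over starting values in $\mathcal B$. This gives the local convergence to the true value asserted in Theorem 1 of Wang and Titterington (2006). The limit in $n$ is essential, since at a fixed point $\sum_s\pi_s\mu_s$ equals the sample mean.

The proof rests on two facts: the sample maps approach the population map, and the population map contracts at the true value. We write $\nabla$ for the Fréchet derivative.

**Lemma 1** *The map $T$ is continuously differentiable on $\mathcal O$. With probability 1, uniformly on every compact subset of $\mathcal O$,*

$$T_n,\ \tilde T_n\to T,\qquad \nabla T_n,\ \nabla\tilde T_n\to\nabla T,\qquad T_n-\tilde T_n=O(1/n).$$

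**Lemma 2** *We have $T(\Theta^*)=\Theta^*$, and $\|\nabla T^\varepsilon(\Theta^*)\|<1$ whenever $0<\varepsilon<2$.*

Appendix B deduces the theorem from these lemmas, which are proved in Appendices C and D.

## 4 The rate of convergence to the maximum likelihood estimator

Any strongly consistent solution of the likelihood equations eventually lies in $\mathcal B$, and then equals $\tilde\Theta^n$. Hence $\tilde\Theta^n$ is the strongly consistent maximum likelihood estimator.

**Theorem 2** *With probability 1, $\hat\Theta^n-\tilde\Theta^n=O(1/n)$. The same is true if $\hat\Theta^n$ is replaced by the mean of the associated variational posterior.*

*Proof.* For large $n$, the two fixed-point equations and Theorem 1 give

$$\begin{aligned}
\|\hat\Theta^n-\tilde\Theta^n\|
&\le\|T_n^\varepsilon(\hat\Theta^n)-T_n^\varepsilon(\tilde\Theta^n)\|+\|T_n^\varepsilon(\tilde\Theta^n)-\tilde T_n^\varepsilon(\tilde\Theta^n)\|\\
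&\le\kappa\|\hat\Theta^n-\tilde\Theta^n\|+\varepsilon\sup_{\mathcal B}\|T_n-\tilde T_n\|.
\end{aligned}$$

The supremum is $O(1/n)$ by Lemma 1, and $\kappa<1$, which proves the first assertion. The variational posterior means are $\lambda_s/\sum_t\lambda_t$, $\rho_s$ and $\nu_s\Phi_s^{-1}$. Since $\sum_s\hat\pi_s^n=1$, (2) shows that they differ from the components of $\hat\Theta^n$ by $O(1/n)$. $\square$

## 5 Conclusion

Two choices account for the brevity of the proof. First, the variational and likelihood iterations are compared through the polynomials $\eta^n$ and $\eta$, whose coefficients do not involve the data. The ordinary strong law is then applied to functions that do not depend on $n$, and the same comparison yields the $O(1/n)$ rate.

Secondly, weights, means and precisions are handled together, as an element of $V$. The bound on the derivative then reduces to

$$\mathbb E(h-\varepsilon\bar h)^2=\mathbb Eh^2-\varepsilon(2-\varepsilon)\,\mathbb E\bar h^2,\qquad \bar h=\mathbb E(h|y).$$

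This is the classical identity for a relaxed orthogonal projection (compare Agmon (1954)), and it explains the range $0<\varepsilon<2$.

## Appendix: Proof of Theorem 1

### Appendix A *The norm.*

Let $(z,y)$ be a label and an observation drawn from the true model, so that their joint density at $(s,y)$ is $e^{\eta_s^*(y)}$, where $\eta^*=\eta(\Theta^*)$. We identify $h\in V$ with the random variable $h_z(y)$, and write

$$\bar h=\mathbb E(h|y)=\sum_s r_s(y;\eta^*)h_s(y).$$

For a direction $B$ in the parameter space, put

$$h_B=\nabla\eta(\Theta^*)B\in V,\qquad \|B\|^2=\mathbb E\,h_B^2. \tag{7}$$

The parameters $\Gamma_s$, $\mu_s$ and $\pi_s$ can be recovered smoothly, in that order, from the quadratic, linear and constant coefficients of $\eta_s(\Theta)$. By the chain rule, $B\mapsto h_B$ is therefore injective. Since the joint density is positive, (7) defines a norm. It is the complete-data information norm, which Wang et al. (2026) use in coordinate form. Linear operators carry the induced norm.

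### Appendix B *Proof of Theorem 1.*

By Lemma 2 and the continuity of $\nabla T$, we can choose $\kappa<1$ and a closed ball $\mathcal B\subset\mathcal O$, with centre $\Theta^*$ and radius $\delta>0$, such that $\max_{\mathcal B}\|\nabla T^\varepsilon\|<\kappa$. By Lemma 1 and $T(\Theta^*)=\Theta^*$, with probability 1,

$$\max_{\mathcal B}\|\nabla T_n^\varepsilon\|\le\kappa\ \text{ for all large }n,
\qquad a_n\triangleq\|T_n^\varepsilon(\Theta^*)-\Theta^*\|\to0.$$

For large $n$, the map $T_n^\varepsilon$ is thus $\kappa$-Lipschitz on the convex set $\mathcal B$, and it maps $\mathcal B$ into itself once $a_n\le(1-\kappa)\delta$. It has the same fixed points as $T_n$, so the contraction mapping theorem gives (i). Moreover,

$$\|\hat\Theta^n-\Theta^*\|\le\kappa\|\hat\Theta^n-\Theta^*\|+a_n,$$

which gives (ii). The argument for $\tilde T_n$ is identical. $\square$

### Appendix C *Proof of Lemma 1.*

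We first show that, uniformly on compact subsets of $\mathcal O$,

$$\eta^n-\eta=O(1/n),\qquad \nabla\eta^n-\nabla\eta=O(1/n). \tag{8}$$

These are non-random statements about polynomial coefficients. For $x>1$,

$$\log(x-1)\le\psi(x)\le\log x,\qquad \frac1x\le\psi'(x)\le\frac1{x-1}.$$

The first pair holds because the log-gamma function is convex, with increment $\log x$ over $[x,x+1]$. The second follows by comparing $\psi'(x)=\sum_{j\ge0}(x+j)^{-2}$ with an integral. Every argument of $\psi$ in (5) has the form $an\pi_s+b$, with constants $a>0$ and $b$. Replacing $\psi$ by $\log$ therefore changes $\eta^n$ and its derivative by $O(1/n)$. After this replacement, (5) reads

$$\log\frac{\lambda_s}n+\frac12\sum_{j=1}^d\log\frac{\nu_s+1-j}n-\frac12\log\Big|\frac{\Phi_s}n\Big|-\frac d2\log(2\pi)-\frac d{2\beta_s}-\frac{\nu_s}{2n}(y-\rho_s)'\Big(\frac{\Phi_s}n\Big)^{-1}(y-\rho_s).$$

By (2), its coefficients are smooth functions of $(\Theta,1/n)$ near $\mathcal O\times\{0\}$, and at $1/n=0$ it equals $\eta_s(\Theta)$. This proves (8).

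Next we consider $U_n$. The derivative of (3) with respect to $f$, in the direction $h\in V$, is

$$\nabla_f r_s(y;f)\,h=r_s(y;f)\Big\{h_s(y)-\sum_t r_t(y;f)h_t(y)\Big\}. \tag{9}$$

Since $0<r_s\le1$, the functions $r_s(y;f)\,(1,y,yy')$ and their first two derivatives in $f$ are bounded by $C(1+|y|^6)$, with $C$ independent of $f$. This bound is integrable, so their expectations may be differentiated under the integral sign.

Apply the strong law to this bound and, at a countable dense set of $f$, to the functions and their first derivatives. On the resulting event of probability 1, the sample averages and their first derivatives are Lipschitz in $f$, uniformly in $n$, and converge to their expectations on a dense set. They therefore converge uniformly on compact sets.

Now $U_n$ is a fixed rational function of these averages and the $\mu_s$. The quantities to be inverted have limits $\mathbb E\,r_s$ and $\mathbb E\{r_s(y;f)(y-\mu_s)(y-\mu_s)'\}$. These are continuous in $(\Theta,f)$, and are respectively positive and positive definite, because $r_s>0$ and $y$ has a density. Hence $U$ is continuously differentiable and, on each compact subset of $\mathcal O\times V$, $U_n$ is defined for large $n$, with $U_n\to U$ and $\nabla U_n\to\nabla U$ uniformly.

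The limits in the lemma follow from this, (8) and the chain rule. Finally, $\nabla U_n$ is eventually bounded on each compact set, uniformly in $n$, so (8) and the mean value inequality give

$$T_n(\Theta)-\tilde T_n(\Theta)=U_n(\Theta,\eta^n(\Theta))-U_n(\Theta,\eta(\Theta))=O(1/n).\qquad\square$$

### Appendix D *Proof of Lemma 2.*

Since $r_s(y;\eta^*)p^*(y)=\pi_s^*p_s(y|\Theta^*)$, we have $T(\Theta^*)=\Theta^*$.

For $\Theta$ near $\Theta^*$, write $T(\Theta)=(\Pi_s,M_s,S_s)_{s=1}^m$, and compare the two measures with densities

$$e^{\eta_s(T(\Theta))(y)}\qquad\text{and}\qquad r_s(y;\eta(\Theta))\,p^*(y).$$

By the definition of $T$, both have mass $\Pi_s$ and, when normalised, mean $M_s$. Their covariance matrices differ by $(M_s-\mu_s)(M_s-\mu_s)'$. This is $O(\|\Theta-\Theta^*\|^2)$, because $M_s-\mu_s$ is differentiable and vanishes at $\Theta^*$. Consequently, for each $g\in V$,

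$$\sum_s\int g_s(y)\,e^{\eta_s(T(\Theta))(y)}\,dy
=\mathbb E\sum_s g_s(y)\,r_s(y;\eta(\Theta))+O(\|\Theta-\Theta^*\|^2). \tag{10}$$

Fix a direction $B\ne0$, and put $h=h_B$ and $h^+=h_{\nabla T(\Theta^*)B}$. Differentiate (10) at $\Theta^*$ in the direction $B$, using (9) on the right. The normal tails justify differentiation under the integral signs, and we obtain

$$\mathbb E(gh^+)=\mathbb E\{g(h-\bar h)\}\qquad\text{for all }g\in V. \tag{11}$$

The element of $V$ that corresponds to $\nabla T^\varepsilon(\Theta^*)B$ is $u=(1-\varepsilon)h+\varepsilon h^+$. Taking $g=u$ in (11) gives $\mathbb Eu^2=\mathbb E\{u(h-\varepsilon\bar h)\}$. By the Cauchy-Schwarz inequality and $\mathbb E(h\bar h)=\mathbb E\bar h^2$,

$$\|\nabla T^\varepsilon(\Theta^*)B\|^2=\mathbb Eu^2\le\mathbb E(h-\varepsilon\bar h)^2=\|B\|^2-\varepsilon(2-\varepsilon)\,\mathbb E\bar h^2. \tag{12}$$

As the unit sphere is compact, it remains only to show that $\mathbb E\bar h^2>0$.

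Suppose not. Then, by continuity,

$$\sum_{s\in J}h_s(y)e^{\eta_s^*(y)}=0\quad\text{for all }y,$$

where $J=\{s:h_s\not\equiv0\}$ is non-empty. The components are distinct, so each $\eta_s^*-\eta_t^*$ with $s\neq t$ is a non-constant polynomial. A finite product of non-zero polynomials is non-zero, so there is a point $v$ such that

$$h_s(v)\ne0\quad(s\in J),\qquad (\eta_s^*-\eta_t^*)(v)\ne(\eta_s^*-\eta_t^*)(0)\quad(s\ne t).$$

On the ray $y=xv$, each difference $\eta_s^*-\eta_t^*$ is a non-constant polynomial in $x$, and so tends to $+\infty$ or $-\infty$ at least linearly as $x\to\infty$. Choose the $s\in J$ for which $\eta_s^*(xv)$ is eventually largest. Then

$$h_s(xv)=-\sum_{t\in J\setminus\{s\}}h_t(xv)\,e^{(\eta_t^*-\eta_s^*)(xv)}\to0.$$

A polynomial in $x$ that tends to zero vanishes identically, which contradicts $h_s(v)\ne0$. $\square$

**Remark.** Both theorems also hold for the variant in equations (11)-(13) of Wang and Titterington (2006), which retains the prior terms in (6) and centres $S_s$ at the new mean. That update is a rational function of the same averages and of $1/n$. At $1/n=0$ it reduces to (6) with $M_s$ in place of $\mu_s$. Make this replacement in $T$ and $\tilde T_n$ as well, which leaves their fixed points unchanged. Appendix C then applies with $1/n$ as one more argument of the rational function, (10) holds with no remainder, and the rest of the proof is unaltered.

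## References

Agmon, S. (1954). "The relaxation method for linear inequalities." *Canadian Journal of Mathematics*, 6: 382–392.

Attias, H. (1999). "Inferring parameters and structure of latent variable models by variational Bayes." In *Proc. 15th Conference on Uncertainty in Artificial Intelligence*, 21–30.

Balakrishnan, S., Wainwright, M. J., and Yu, B. (2017). "Statistical guarantees for the EM algorithm: From population to sample-based analysis." *Annals of Statistics*, 45: 77–120.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). "Maximum likelihood from incomplete data via the EM algorithm." *Journal of the Royal Statistical Society Series B*, 39: 1–38.

Ghahramani, Z. and Beal, M. J. (2001). "Propagation algorithms for variational Bayesian learning." In *Advances in Neural Information Processing Systems 13*, 507–513.

Louis, T. A. (1982). "Finding the observed information matrix when using the EM algorithm." *Journal of the Royal Statistical Society Series B*, 44: 226–233.

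Peters, B. C. and Walker, H. F. (1978). "An iterative procedure for obtaining maximum-likelihood estimates of the parameters for a mixture of normal distributions." *SIAM Journal on Applied Mathematics*, 35: 362–378.

Salakhutdinov, R. and Roweis, S. (2003). "Adaptive overrelaxed bound optimization methods." In *Proc. 20th International Conference on Machine Learning*, 664–671.

Teicher, H. (1963). "Identifiability of finite mixtures." *Annals of Mathematical Statistics*, 34: 1265–1269.

Wang, B. and Titterington, D. M. (2004). "Convergence and asymptotic normality of variational Bayesian approximations for exponential family models with missing values." In *Proc. 20th Conference on Uncertainty in Artificial Intelligence*. arXiv:1207.4159.

— (2006). "Convergence properties of a general algorithm for calculating variational Bayesian estimates for a normal mixture model." *Bayesian Analysis*, 1(3): 625–650.

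Wang, J., Bennett, J., Lhoste, V., and Filippi, S. (2026). "Bayesian variational inference for mixed data mixture models." arXiv:2507.16545, version of November 2026.

Wang, Q. (2026). "Expectation-maximization as a spectrally governed relaxation flow." arXiv:2605.07818.

Xu, L. (1997). "Comparative analysis on convergence rates of the EM algorithm and its two modifications for Gaussian mixtures." *Neural Processing Letters*, 6: 69–76.

Yakowitz, S. J. and Spragins, J. D. (1968). "On the identifiability of finite mixtures." *Annals of Mathematical Statistics*, 39: 209–214.
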